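\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osL}{\operatorname{osL}}
\newcommand{\fH}{f_{\mathrm{H}}}
\newcommand{\fFR}{f_{\mathrm{FR}}}
\newcommand{\mzr}[1]{\lceil #1\rceil_{\mathrm{Mzr}}}
\newcommand{\sn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\imag}{\mathrm{i}}

\title{Non-Euclidean Contraction of Continuous-Time Neural Networks Beyond the Metzler Majorant}
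\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hopfield and firing-rate networks are contracting in weighted $\ell_1/\ell_\infty$ norms under a condition on the Metzler majorant of the synaptic matrix, due to Davydov, Proskurnikov, and Bullo. This condition tolerates arbitrarily high neuronal gain, but it ignores all cancellation between synapses.

This paper gives a weaker condition, checkable by convex optimization, in which part of the synaptic matrix is measured through its singular values. For networks with a common dissipation rate, it recovers every contraction rate below the optimal $\ell_1/\ell_\infty$ rate. Suppose, in addition, that the dissipation is positive, the synaptic matrix is $R(G-I_n)$ with $R>0$, and the activations are nondecreasing, with possibly unbounded slope. Then contractivity follows from $\sum_k\sigma_k(G)/k<1/15$, and also from $\|G\|_2<(1-o(1))\pi/(2\ln n)$. By comparison, the Metzler condition may force $\|G\|_2$ to be of order $n^{-1/2}$. Among bounds that are uniform in $R$, the constant $\pi/2$ is optimal, whatever norm is used. With our explicit constants, the improvement begins at several hundred neurons.
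\end{abstract}

\section{Introduction}

\textbf{Motivation from dynamical neuroscience and machine learning.}
A recurrent circuit can serve as a filter, follow a rhythmic drive, or define an implicit layer when its long-run response is determined by its input. Contractivity guarantees this: any two trajectories driven by the same input approach each other exponentially~\cite{LS}. Steep activations and strong self-inhibition are common in models of neural networks (NNs). One would therefore like contractivity tests that do not deteriorate as the gain of the neurons grows.

\textbf{A contraction theory for high-gain networks.}
The $\ell_1/\ell_\infty$ tests of Davydov, Proskurnikov, and Bullo~\cite{DPB} have this property. Their price is that each synapse between distinct neurons is replaced by its absolute value. In a dense network of $n$ neurons with mixed signs, this can inflate the coupling by a factor of order $\sqrt n$. Euclidean norms do detect cancellation, but for nonsymmetric coupling they can fail at high gain. We show that, with a common dissipation rate, the true worst-case price of a gain-independent guarantee is asymptotically $(2/\pi)\ln n$.

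\textbf{Literature review.}
Log norms were applied to Hopfield NNs in~\cite{FK}. The closest work to ours is~\cite{DPB}, which determines the optimal contraction rates of Hopfield and firing-rate NNs among diagonally weighted $\ell_1$ and $\ell_\infty$ norms. Euclidean contractivity is studied in~\cite{KES}, in~\cite{CGDRB} for symmetric weights, and in~\cite{GPKB1,GPKB2} for general weights through linear matrix inequalities (LMIs). Recently, \cite{OM} developed contraction theory in the maximum subset-sum norm, which is sensitive to signs. Lyapunov diagonal stability yields a globally stable equilibrium for Hopfield~\cite{FT} and firing-rate~\cite{RBBC} NNs; these results concern constant inputs and do not assert contractivity.

Our tools have precedents in other fields. The condition $\rho(|G|)<1$ characterizes the convergence of chaotic relaxation with delays~\cite{CM}. For a fixed Gauss--Seidel sweep, triangular truncation produces a factor $\ln n$~\cite{Os}. The sum $\sum_k\sigma_k/k$ is the Macaev norm, which governs triangular truncation in Hilbert space, where the constant $2/\pi$ also appears~\cite{GK}. Finally, our signal seminorm is a variant of the interpolation norm between bounded variation and $\ell_\infty$ studied by Pisier and Xu. The insight that this space is Hilbertian up to logarithmic factors is theirs; see~\cite{PX} and~\cite[Chapter~12]{Pi}. We prove from scratch the version we need, which depends on the rank and has the optimal leading constant.

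\textbf{Contributions.}
First, we show that a single neuron has the same gain bound for the amplitude of its input and for a total variation of its input. It therefore has that gain in an interpolated seminorm. We then prove that, in this seminorm, a matrix of rank $r$ and unit spectral norm has gain of order at most $1+\ln r$.

Second, we obtain a new contractivity condition for Hopfield and firing-rate NNs with a common dissipation rate (Theorem~\ref{thm:main}). Activations may be nonmonotonic or have unbounded slope. The condition recovers every rate below the optimal one in~\cite{DPB}. We also give a version for unequal dissipation rates (Theorem~\ref{thm:unequal}), which carries an extra factor and so does not contain the corresponding result of~\cite{DPB}.

Finally, we show that our singular value condition is asymptotically sharp at high gain, over all norms (Theorem~\ref{thm:sharp}). We also exhibit NNs that we certify but that are not contracting in any monotonic norm, any Euclidean norm, or any diagonally scaled subset-sum norm (Theorem~\ref{thm:other} and Example~\ref{ex}).

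\textbf{Notation.}
We write $[\eta]$ for the diagonal matrix with diagonal $\eta$, $\one$ for the all-ones vector, $\mathbf e_i$ for the standard basis vectors, and $(t)_+=\max\{t,0\}$. We set $\|x\|_{p,[\eta]}=\|[\eta]x\|_p$. For a square matrix $G$, $|G|$ is its entrywise absolute value, $\rho(G)$ its spectral radius, and $\alpha(G)$ its spectral abscissa. Its singular values are $\|G\|_2=\sigma_1(G)\ge\dots\ge\sigma_n(G)$. The Metzler majorant $\mzr{G}$ is obtained by taking absolute values off the diagonal. Vector inequalities are entrywise. A norm is \emph{monotonic} if $|x|\le|y|$ implies $\|x\|\le\|y\|$, and \emph{Euclidean} if it equals $\sqrt{x^\top Px}$ for some $P\succ0$.

\section{Preview of main contractivity results}

We study the Hopfield and firing-rate NNs
\begin{align}
\dot x&=-Cx+A\Phi(x)+u=:\fH(x),\label{eq:H}\\
\dot x&=-Cx+\Phi(Ax+u)=:\fFR(x).\label{eq:FR}
\end{align}
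Here $C\succeq0$ is diagonal, $A\in\real^{n\times n}$, $u\in\real^n$, and $\Phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))$ is locally Lipschitz. Our estimates involve the function
\begin{equation}\label{eq:kappa}
\kappa(r)=\frac2\pi\Big(\sqrt{\ln(512r)}+\frac94\Big)^2\quad(r\ge1),\qquad \kappa(0)=0,
\end{equation}
which satisfies $\kappa(r)\sim(2/\pi)\ln r$ as $r\to\infty$. The results are easiest to state in the following setting.

\begin{assumption}\label{as:simple}
$C=I_n$, each $\phi_i$ is nondecreasing, and $A=R(G-I_n)$ with $R>0$ and $G\in\real^{n\times n}$.
\end{assumption}

\begin{proposition}\label{prop:preview}
Consider the NNs~\eqref{eq:H} and~\eqref{eq:FR} under Assumption~\ref{as:simple}.
\begin{enumerate}
\item Each NN is contracting with rate $1$, in a norm independent of $\Phi$ and $u$, if any one of the following holds:
\[
\rho(|G|)<1,\qquad \sum_{k=1}^n\frac{\sigma_k(G)}{k}<\frac1{15},\qquad \|G\|_2<\frac1{\kappa(n)}.
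\]
\item Let $n$ be even and $\frac{2\epsilon}{\pi}\sum_{k=2}^n\frac1k>1$. There is $G$ with $\|G\|_2=\epsilon$ such that, for ReLU activations and all large $R$, neither NN is contracting in any norm.
\end{enumerate}
\end{proposition}

The critical spectral norm is therefore asymptotic to $\pi/(2\ln n)$. For slopes in $[0,1]$, the condition in~\cite[Proposition~1]{DPB} is $\alpha(\mzr{A})<1$. If $G$ has zero diagonal, this reads $\rho(|G|)<1+1/R$. For the matrices of Section~\ref{sec:other}, it amounts to $\|G\|_2<(1+1/R)/\sqrt{n-1}$.

\textbf{Computational aspects.}
The three tests in Proposition~\ref{prop:preview} are instances of a single condition, which can be checked by convex minimization. The contracting norm is defined by a supremum and has no closed form. It is, however, within an explicit factor of a diagonally weighted $\ell_2$ norm.

\textbf{Scope.}
The improvement concerns large networks with strong self-inhibition or steep activations. For the matrices just mentioned, one compares $\kappa(n)$ with $\sqrt{n-1}$. These are about $21.3$ and $22.6$ for $n=512$, and about $28.9$ and $1024$ for $n=2^{20}$. We claim no improvement for small $n$, and our condition does not contain the Euclidean conditions of~\cite{CGDRB,GPKB1,GPKB2}.

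Results on NNs are proved in the main text. The technical results of Section~\ref{sec:novel} are proved in the Appendix.

\section{Review of log norms and one-sided Lipschitz constants}

The log norm associated with a norm on $\real^n$ is $\mu(J)=\lim_{h\to0^+}(\|I_n+hJ\|-1)/h$. It is subadditive and satisfies $\alpha(J)\le\mu(J)$ and $\|e^{tJ}\|\le e^{t\mu(J)}$ for $t\ge0$. The log norm of $J^\top$ in the dual norm equals $\mu(J)$.

For locally Lipschitz $f$, the minimal one-sided Lipschitz constant $\osL(f)$ equals the essential supremum of $\mu(Df(x))$~\cite[Theorem~17]{DPB}. If $\osL(f)\le-\lambda$, any two trajectories satisfy $\|x(t)-y(t)\|\le e^{-\lambda t}\|x(0)-y(0)\|$ for $t\ge0$. When $\lambda>0$, we call $f$ \emph{contracting with rate $\lambda$}.

\begin{assumption}[Activation functions]\label{as:slope}
All difference quotients of all $\phi_i$ lie in $\mcD:=[d_1,d_2]\cap\real$, where $-\infty<d_1<d_2\le\infty$.
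\end{assumption}

\begin{lemma}[Reduction to matrices]\label{lem:reduce}
Fix a norm and $\lambda\in\real$.
\begin{enumerate}
\item Under Assumption~\ref{as:slope}, if $\mu(-C+[d]A)\le-\lambda$ for all $d\in\mcD^n$, then $\osL(\fFR)\le-\lambda$.
\item For ReLU activations and invertible $A$, $\osL(\fFR)\le-\lambda$ implies $\mu(-C+[d]A)\le-\lambda$ for all $d\in\{0,1\}^n$.
\end{enumerate}
Both statements hold for $\fH$ with $A[d]$ in place of $[d]A$.
\end{lemma}

Statement (i) follows from Lumer's equality~\cite[Lemma~15]{DPB}, because $\fFR(x)-\fFR(y)=(-C+[d]A)(x-y)$ for some $d\in\mcD^n$. Statement (ii) holds because each listed matrix is the Jacobian on a nonempty open set.

\section{Novel results on matrix norms and signal seminorms}\label{sec:novel}

\subsection{A refinement of the Perron root}

For $G\in\real^{n\times n}$ and $\vartheta\in\{1,2\}$, define
\begin{align}
\|G\|_\kappa&=\sum_{k=1}^n\big(\kappa(k)-\kappa(k-1)\big)\sigma_k(G),\\
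N_\vartheta(G)&=\min_{G=G_1+G_2}\ \big\||G_1|\big\|_2+\vartheta\|G_2\|_\kappa,\\
\nu_\vartheta(G)&=\inf_{\eta\in\real_{>0}^n}N_\vartheta([\eta]G[\eta]^{-1}).
\end{align}
The number $\nu_\vartheta(G)$ will replace the Perron root $\rho(|G|)$.

\begin{lemma}[Properties of $\nu_\vartheta$]\label{lem:nu}
The maps $\|\cdot\|_\kappa$ and $N_\vartheta$ are norms, invariant under transposition. Moreover,
\begin{enumerate}
\item $\nu_\vartheta(G)\le\min\{\rho(|G|),\vartheta\|G\|_\kappa\}$,
\item $\|G\|_\kappa\le\kappa(\operatorname{rank}G)\|G\|_2$ and $\|G\|_\kappa\le15\sum_k\sigma_k(G)/k$,
\item for each $\delta>0$ there is $K_\delta$, independent of $n$, with $\|G\|_\kappa\le(\frac2\pi+\delta)\sum_k\sigma_k(G)/k+K_\delta\|G\|_2$,
\item the map $\omega\mapsto N_\vartheta(e^{[\omega]}Ge^{-[\omega]})$ is convex on $\real^n$.
\end{enumerate}
\end{lemma}

\subsection{An interpolation seminorm and the gain of one neuron}

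Fix $m\ge1$. A \emph{signal} is a real sequence $z=(z_{-1},z_0,\dots,z_m)$. Indices are cyclic, so the predecessor of $-1$ is $m$. Given a seminorm $V$ on signals, set
\begin{equation}\label{eq:interp}
E_V(s,z)=\min\{V(v)\mid\|z-v\|_\infty\le s\},\qquad \sn{z}_V^2=2\int_0^\infty E_V(s,z)\,ds.
\end{equation}
This is a form of real interpolation between $V$ and $\|\cdot\|_\infty$~\cite{BL}. A nonnegative signal $q$ is an \emph{admissible weight} if $q\le\one$ or $q\ge\one$. For such $q$, define
\[
V_q(z)=\sum_{k=-1}^m|z_k-q_kz_{k-1}|,\qquad \sn{z}_q=\sn{z}_{V_q}.
\]
Thus $V_\one$ is the total variation around the cycle.

\begin{lemma}[Basic properties]\label{lem:basic}
Let $V$ be a seminorm and $q$ an admissible weight. Then
\begin{enumerate}
\item $\sn{\cdot}_V$ is a seminorm and $\sn{z}_V^2\le V(z)\|z\|_\infty$,
\item if a linear map $F$ satisfies $\|Fz\|_\infty\le\gamma\|z\|_\infty$ and $V(Fz)\le\gamma V(z)$ for all $z$, then $\sn{Fz}_V\le\gamma\sn{z}_V$,
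\item $\sum_k|1-q_k||z_{k-1}|\le V_q(z)$ and $V_\one(z)\le2V_q(z)$,
\item if $z_{-1}=0$, then $z_m^2\le2\sn{z}_q^2$.
\end{enumerate}
\end{lemma}

The next lemma describes a discretized neuron with self-weight $a$, input $y$, and state $z$.

\begin{lemma}[Gain of one neuron]\label{lem:neuron}
Let $q$ be admissible, $a\in\real$, and $\gamma>0$. Let $\theta_1,\dots,\theta_m\in\real$ satisfy
\[
p_k:=q_k+a\theta_k\ge0,\qquad|\theta_k|\le\gamma(1-p_k).
\]
Suppose that either $q_{-1}=q_0=0$, or $q_{-1}=q_0=1$ and $|a|\gamma\ge1$. If $y_{-1}=z_{-1}=0$ and $z_k=p_kz_{k-1}+\theta_ky_{k-1}$ for $k=1,\dots,m$, then
\[
\sn{z}_q\le\gamma\sn{y}_q+\sqrt{1+|a|\gamma}\,|z_0|.
\]
\end{lemma}

\subsection{The gain of a synaptic matrix}

The central estimate is an isoperimetric inequality. We write $\oint$ for integration over one period. For a Lipschitz periodic $f:\real\to\real^n$, define
\[
e(s,f_i)=\inf\Big\{\oint|\dot v|\,dt\ \Big|\ \|f_i-v\|_\infty\le s\Big\},\qquad \mcE(f)=2\sum_{i=1}^n\int_0^\infty e(s,f_i)\,ds,
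\]
where $v$ ranges over Lipschitz functions with the same period.

\begin{lemma}[Area inequality]\label{lem:area}
Let $f,g:\real\to\real^n$ be Lipschitz with a common period. Let $H\in\real^{n\times n}$ have $\|H\|_2\le1$ and rank at most $r$, where $r\ge1$. Then
\[
\Big|\oint g^\top H\dot f\,dt\Big|\le\Big(\kappa(r)-\frac12\Big)\sqrt{\mcE(f)\mcE(g)}.
\]
\end{lemma}

A \emph{vector signal} $z$ has values $z_k\in\real^n$ and scalar components $z^1,\dots,z^n$. We set $\sn{z}_V^2=\sum_i\sn{z^i}_V^2$ and $(Gz)_k=Gz_k$.

\begin{theorem}[Gain of a matrix]\label{thm:mix}
For every admissible weight $q$, vector signal $z$, and $G\in\real^{n\times n}$,
\[
\sn{Gz}_q\le N_2(G)\sn{z}_q.
\]
If $q=\one$, the same holds with $N_1(G)$.
\end{theorem}

The bound does not depend on the length $m$ of the signal. This is what permits estimates over an infinite time horizon.

\section{Contracting neural network dynamics}

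\subsection{Networks with a common dissipation rate}

We split the synaptic matrix as $A=[a]+B$. One may take $a$ to be the diagonal of $A$, but any $a\in\real^n$ is allowed.

\begin{theorem}[One-sided Lipschitzness beyond the Metzler majorant]\label{thm:main}
Consider the NNs~\eqref{eq:H} and~\eqref{eq:FR} under Assumption~\ref{as:slope}, with $C=cI_n$ and $A=[a]+B$. Let $\lambda\in\real$ and $\gamma\in\real_{>0}^n$ satisfy
\begin{equation}\label{eq:gain}
|d|\le\gamma_i(c-\lambda-a_id)\qquad\text{for all }d\in\mcD\text{ and all }i.
\end{equation}
Set $\vartheta=1$ if $\lambda=c$ and $\vartheta=2$ otherwise, and suppose that
\begin{equation}\label{eq:cond}
\nu_\vartheta([\gamma]B)<1.
\end{equation}
Choose $\eta\in\real_{>0}^n$ with $N:=N_\vartheta([\eta][\gamma]B[\eta]^{-1})<1$, and let $K=\sqrt{2+2\max_i|a_i|\gamma_i}\,/(1-N)$. Then there are norms, independent of $\Phi$ and $u$, such that
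\begin{enumerate}
\item $\osL(\fFR)\le-\lambda$ in a norm satisfying $\|x\|_{2,[\eta]}\le\|x\|\le K\|x\|_{2,[\eta]}$,
\item $\osL(\fH)\le-\lambda$ in a norm satisfying $K^{-1}\|x\|_{2,[\eta][\gamma]}\le\|x\|\le\|x\|_{2,[\eta][\gamma]}$.
\end{enumerate}
\end{theorem}

For example, let $\mcD=[0,1]$, $\lambda\le c$, and $a_i<c-\lambda$. Then~\eqref{eq:gain} holds with $\gamma_i=1/(c-\lambda-a_i)$.

\begin{proof}
Regarding statement (i), conjugation by $[\eta]$ leaves diagonal matrices unchanged, so we may assume $\eta=\one$. Put $\beta=c-\lambda$. Call the matrix $I_n+h(-\beta I_n+[d]A)$ a \emph{step} if
\[
d\in\mcD^n,\qquad h>0,\qquad h\beta\le1,\qquad h(\beta-a_id_i)\le1\ \text{ for all }i.
\]
We claim that every finite product of steps has spectral norm at most $K$.

Take $z_0\in\real^n$. For $k=1,\dots,m$, obtain $z_k$ from $z_{k-1}$ by a step with parameters $h_k$ and $d^{(k)}$. Set $z_{-1}=0$, and for $k=1,\dots,m$ set
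\[
q_k=1-h_k\beta,\qquad\theta_k^i=h_kd_i^{(k)},\qquad p_k^i=q_k+a_i\theta_k^i.
\]
Then $z_k^i=p_k^iz_{k-1}^i+\theta_k^i(Bz)_{k-1}^i$ and $p_k^i\ge0$. Condition~\eqref{eq:gain} gives $|\theta_k^i|\le\gamma_i(1-p_k^i)$.

If $\beta>0$, set $q_{-1}=q_0=0$. If $\beta\le0$, set $q_{-1}=q_0=1$; in this case, \eqref{eq:gain} with any $d\ne0$ gives $|a_i|\gamma_i\ge1$. In both cases $q$ is admissible, and $q=\one$ when $\lambda=c$. Lemma~\ref{lem:neuron} yields
\[
\sn{z^i}_q\le\sn{([\gamma]Bz)^i}_q+\sqrt{1+|a_i|\gamma_i}\,|z_0^i|.
\]
Taking $\ell_2$ norms over $i$ and applying Theorem~\ref{thm:mix}, we obtain
\[
\sn{z}_q\le N\sn{z}_q+\sqrt{1+\max\nolimits_i|a_i|\gamma_i}\,\|z_0\|_2.
\]
By Lemma~\ref{lem:basic}(iv), $\|z_m\|_2\le\sqrt2\,\sn{z}_q\le K\|z_0\|_2$. This proves the claim.

Following~\cite{RS}, define $\|x\|=\sup_\Pi\|\Pi x\|_2$, where $\Pi$ ranges over finite products of steps, including $I_n$. This norm lies between $\|\cdot\|_2$ and $K\|\cdot\|_2$, and every step is nonexpansive in it. For fixed $d\in\mcD^n$, every sufficiently small $h>0$ gives a step. Hence $\mu(-\beta I_n+[d]A)\le0$, and Lemma~\ref{lem:reduce}(i) gives statement (i).

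Regarding statement (ii), let $[\eta']=([\eta][\gamma])^{-1}$. Then $[\eta'][\gamma]B^\top[\eta']^{-1}$ is the transpose of $[\eta][\gamma]B[\eta]^{-1}$. The argument above, applied to $A^\top$, gives a norm between $\|\cdot\|_{2,[\eta']}$ and $K\|\cdot\|_{2,[\eta']}$ in which $\mu(-C+[d]A^\top)\le-\lambda$ for all $d\in\mcD^n$. In the dual norm, $\mu(-C+A[d])\le-\lambda$, and Lemma~\ref{lem:reduce}(i) applies again.
\end{proof}

For $d_2<\infty$, \cite[Theorems~18 and~21]{DPB} identify the one-sided Lipschitz constants of $\fH$ in weighted $\ell_1$ norms and of $\fFR$ in weighted $\ell_\infty$ norms. They are given by the maximum in the next statement.

\begin{corollary}[Comparison to~\cite{DPB}]\label{cor:recover}
Let $C=cI_n$ and $d_2<\infty$. Suppose that, in some diagonally weighted $\ell_1$ or $\ell_\infty$ norm,
\[
\max\{\mu(-C+d_1A),\mu(-C+d_2A)\}<-\lambda.
\]
Then~\eqref{eq:gain} and~\eqref{eq:cond} hold for $a_i=A_{ii}$ and some $\gamma$.
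\end{corollary}

\begin{proof}
For the norm $\|\cdot\|_{1,[\eta]}$, put $r_i=\sum_{j\ne i}|A_{ji}|\eta_j/\eta_i$. The hypothesis says that $a_id+r_i|d|<c-\lambda$ at both endpoints of $\mcD$, and by convexity this holds on $\mcD$. Thus $\gamma_i=1/(r_i+\delta)$ satisfies~\eqref{eq:gain} for small $\delta>0$. Since $\eta^\top|B|[\gamma]<\eta^\top$, we have $\rho([\gamma]|B|)<1$, and Lemma~\ref{lem:nu}(i) gives~\eqref{eq:cond}. For $\|\cdot\|_{\infty,[\eta]^{-1}}$, use $|A_{ij}|$ in the definition of $r_i$, so that $[\gamma]|B|\eta<\eta$.
\end{proof}

\begin{corollary}[Contractivity under unbounded slope]\label{cor:unbounded}
Let $C=cI_n$ with $c>0$, and let $A=[b](G-I_n)$ with $b\in\real_{>0}^n$ and $\nu_1(G)<1$. Then both NNs are contracting with rate $c$ for all nondecreasing, locally Lipschitz activations.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\mcD=[0,\infty)$, $\lambda=c$, $a=-b$, and $\gamma_i=1/b_i$, so that $[\gamma]B=G$.
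\end{proof}

Constant activations show that the rate $c$ is optimal. Corollary~\ref{cor:unbounded} and Lemma~\ref{lem:nu}(i)--(ii) prove Proposition~\ref{prop:preview}(i).

\subsection{Networks with unequal dissipation rates}

\begin{theorem}[Unequal dissipation]\label{thm:unequal}
Let Assumption~\ref{as:slope} hold, let $A=[a]+B$, and let $\lambda<\min_iC_{ii}$. Put $\beta_i=C_{ii}-\lambda$, $\beta=\min_i\beta_i$, and $\chi_i=\sqrt{2\beta_i/\beta-1}$. Suppose that $\gamma\in\real_{>0}^n$ satisfies $|d|\le\gamma_i(\beta_i-a_id)$ for all $d\in\mcD$ and all $i$, and that $\nu_2([\chi][\gamma]B)<1$. Then $\osL(\fH)\le-\lambda$ and $\osL(\fFR)\le-\lambda$ in suitable norms.
\end{theorem}

\begin{proof}
We follow the proof of Theorem~\ref{thm:main}. A step is now $I_n+h(\lambda I_n-C+[d]A)$ with $h\beta_i\le1$ and $h(\beta_i-a_id_i)\le1$ for all $i$. Define the weights $q$ and $q^i$ from $\beta$ and $\beta_i$ as before; all of them vanish at $k=-1,0$. For $k\ge1$, we have $|q_k-q_k^i|=h_k(\beta_i-\beta)$. Lemma~\ref{lem:basic}(iii) therefore gives
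\[
V_q\le(2-\beta/\beta_i)V_{q^i},\qquad V_{q^i}\le(\beta_i/\beta)V_q.
\]
By~\eqref{eq:interp}, the squared seminorms obey the same inequalities. The product of the two constants is $\chi_i^2$. Lemma~\ref{lem:neuron} with weight $q^i$ thus yields
\[
\sn{z^i}_q\le\chi_i\gamma_i\sn{(Bz)^i}_q+\sqrt{2+2|a_i|\gamma_i}\,|z_0^i|.
\]
The rest of the proof applies with $[\chi][\gamma]$ in place of $[\gamma]$ and a different constant $K$.
\end{proof}

\subsection{Sharpness of the singular value condition}

The following construction is a discrete form of the extremal examples for triangular truncation~\cite{GK}.

\begin{theorem}[Sharpness over all norms]\label{thm:sharp}
Let $n$ be even, and let $\sigma_1=\sigma_2\ge\sigma_3=\sigma_4\ge\dots\ge\sigma_{n-1}=\sigma_n\ge0$ satisfy
\[
\frac2\pi\sum_{k=2}^n\frac{\sigma_k}{k}>1.
\]
There is a skew-symmetric $G$ with these singular values and the following property. For $C=cI_n$, ReLU activations, $A=R(G-I_n)$, and all sufficiently large $R$, we have $\osL(\fH)>0$ and $\osL(\fFR)>0$ in every norm.
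\end{theorem}

\begin{proof}
Put $t_l=\pi(2l-1)/n$ and define
\[
G_{jk}=g(j-k),\qquad g(j)=\frac2n\sum_{l=1}^{n/2}\sigma_{2l}\sin(jt_l).
\]
The $n$ vectors $(e^{\pm\imag jt_l})_{j=1}^n$ are orthogonal eigenvectors of $G$, with eigenvalues $\mp\imag\sigma_{2l}$. Hence $G$ has the prescribed singular values.

Summation by parts and the identity $\sum_{l=1}^L\sin((2l-1)t)=\sin^2(Lt)/\sin t$ show that $g(j)\ge0$ for $0<j<n$. Since $g(n-j)=g(j)$, every row of $|G|$ sums to
\[
\Gamma=\sum_{j=1}^{n-1}g(j)=\frac2n\sum_{l=1}^{n/2}\sigma_{2l}\cot\frac{t_l}2\ge\frac4\pi\sum_{l=1}^{n/2}\frac{\sigma_{2l}}{2l-1}-\frac2\pi\sigma_1\ge\frac2\pi\sum_{k=2}^n\frac{\sigma_k}k>1.
\]
Here we used $\cot t\ge1/t-2/\pi$ on $(0,\pi/2]$.

The matrix $P_j=I_n+\mathbf e_j\mathbf e_j^\top(G-I_n)$ replaces $x_j$ by $(Gx)_j$. Let $\Pi=P_n\cdots P_1$, take $x\le-\one$, and set $x'=\Pi x$. By induction on $j$,
\[
x_j'=\sum_{k<j}|G_{jk}|x_k'+\sum_{k>j}|G_{jk}||x_k|\ge\Gamma.
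\]
Iterating gives $(-\Pi)^m\one\ge\Gamma^m\one$, so $\rho(\Pi)>1$.

Let $J_j=-cI_n+\mathbf e_j\mathbf e_j^\top A$. Because $G_{jj}=0$,
\[
e^{tJ_j}=e^{-ct}\big(I_n+(1-e^{-Rt})\mathbf e_j\mathbf e_j^\top(G-I_n)\big).
\]
With $t=R^{-1/2}$, this tends to $P_j$ as $R\to\infty$. For large $R$, the product $e^{tJ_n}\cdots e^{tJ_1}$ therefore has spectral radius greater than $1$. Hence no norm has $\mu(J_j)\le0$ for all $j$. The matrix $A$ is invertible because $G$ is skew-symmetric, so Lemma~\ref{lem:reduce}(ii) gives the claim for $\fFR$. The claim for $\fH$ follows by duality, since $G^\top$ is $G$ with the order of the indices reversed.
\end{proof}

Taking all $\sigma_k=\epsilon$ proves Proposition~\ref{prop:preview}(ii).

\begin{remark}[A dimension-free threshold]
Under Assumption~\ref{as:simple}, let $t<\pi/2$. By Lemma~\ref{lem:nu}(iii), there is $\delta>0$ such that $\sum_k\sigma_k(G)/k\le t$ and $\|G\|_2\le\delta$ imply contractivity for all $n$ and $R$. For $t>\pi/2$ no such $\delta$ exists, by Theorem~\ref{thm:sharp} with equal singular values and large $n$.
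\end{remark}

\subsection{Comparison with other classes of norms}\label{sec:other}

For $n$ a power of $2$, the classical doubling construction
\[
T_1=0,\qquad T_{2n}=\begin{bmatrix}T_n&T_n+I_n\\T_n-I_n&-T_n\end{bmatrix}
\]
gives skew-symmetric matrices with off-diagonal entries $\pm1$ and $T_n^2=-(n-1)I_n$. For $n\ge2$, the matrix $S=T_n/\sqrt{n-1}$ thus has $S^2=-I_n$, $\|S\|_2=1$, and $\rho(|S|)=\sqrt{n-1}$.

\begin{theorem}[Limits of standard norms]\label{thm:other}
Let $C=I_n$ and $A=R(\epsilon S-I_n)$ with $R>0$ and $0<\epsilon\le1$, and take ReLU activations. Suppose that $\osL(\fH)\le0$ or $\osL(\fFR)\le0$ in some norm.
\begin{enumerate}
\item If the norm is monotonic, then $R(\epsilon\sqrt{n-1}-1)\le n$.
\item If the norm is Euclidean, then $R\epsilon^3\le3\pi(1+\epsilon^2)$.
\item If its ratio to some diagonally weighted $\ell_1$ or $\ell_\infty$ norm stays in $[1/2,1]$, then $\sqrt{n-1}\,\sin\epsilon\le2e^{1+1/R}$.
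\end{enumerate}
\end{theorem}

\begin{proof}
Each class of norms is closed under duality, and transposition only changes the sign of $S$. It therefore suffices to treat $\fFR$. By Lemma~\ref{lem:reduce}(ii), $\mu(-I_n+[d]A)\le0$ for all $d\in\{0,1\}^n$.

Regarding statement (i), diagonal sign matrices are isometries. Conjugating $-I_n+\mathbf e_i\mathbf e_i^\top A$ by a suitable one gives $\mu(-I_n+\mathbf e_i\mathbf e_i^\top\mzr{A})\le0$. Summing over $i$ yields $\alpha(\mzr{A})\le n$, which is the claim.

Regarding statement (ii), let the norm be $\sqrt{x^\top Px}$. Maximizing over $d$ gives
\begin{equation}\label{eq:euclid}
\sum_i\big((Px)_i(Ax)_i\big)_+\le x^\top Px\qquad\text{for all }x.
\end{equation}
Let $w_i=\|P\mathbf e_i\|_2$, $\epsilon'=\epsilon/\sqrt{1+\epsilon^2}$, and $t_i=P\mathbf e_i/w_i+A^\top\mathbf e_i/(R\sqrt{1+\epsilon^2})$. Write $t_{ij}$ for the $j$-th entry of $t_i$. For $i\ne j$, the symmetry of $P$ gives $w_it_{ij}-w_jt_{ji}=\epsilon'S_{ij}(w_i+w_j)$. By Cauchy--Schwarz, $w_it_{ij}^2+w_jt_{ji}^2\ge\epsilon'^2S_{ij}^2(w_i+w_j)$. Summing over pairs, and then applying Jensen's inequality, we get
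\[
\sum_iw_i\|t_i\|_2^2\ge\epsilon'^2\sum_iw_i,\qquad\sum_iw_i\|t_i\|_2^3\ge\epsilon'^3\sum_iw_i.
\]
For unit vectors $v,v'$ at angle $\varphi$ and a standard Gaussian vector $x$,
\[
\mathbb E\big(-(v^\top x)(v'^\top x)\big)_+=\frac{\sin\varphi-\varphi\cos\varphi}\pi\ge\frac1\pi\int_0^\varphi2\sin\frac s2\,\sin s\,ds=\frac{\|v-v'\|_2^3}{3\pi}.
\]
Take expectations in~\eqref{eq:euclid} and use $\operatorname{trace}P\le\sum_iw_i$. The result is $R\sqrt{1+\epsilon^2}\,\epsilon'^3\le3\pi$, which is the claim.

Regarding statement (iii), the matrix $X=e^{(A-I_n)/R}=e^{-1-1/R}(I_n\cos\epsilon+S\sin\epsilon)$ has norm at most $1$. Its weighted $\ell_1$ or $\ell_\infty$ norm is thus at most $2$. That norm is at least $\rho(|X|)\ge e^{-1-1/R}\sqrt{n-1}\,\sin\epsilon$.
\end{proof}

\begin{example}\label{ex}
Let $n=2^{16}$, $\epsilon=1/27$, and $R\ge2\cdot10^5$. Since $\kappa(n)<26.2$, both NNs are contracting with rate $1$ by Proposition~\ref{prop:preview}. All three inequalities in Theorem~\ref{thm:other} fail. The class in statement (iii) contains the diagonally scaled subset-sum norms. Hence none of the norms used in~\cite{DPB,KES,CGDRB,GPKB1,GPKB2,OM} certifies these NNs.
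\end{example}

\section{Discussion}

For networks with a common dissipation rate, we have replaced the Perron root in the non-Euclidean contractivity test by a quantity that is never larger and can be smaller by a factor of order $\sqrt n/\ln n$. At high gain, the resulting spectral threshold is asymptotically exact. The proof of Theorem~\ref{thm:main} also shows that $\nu_1(G)<1$ uniformly bounds all products of the matrices $I_n+[\theta](G-I_n)$ with $\theta\in[0,1]^n$. These products describe Gauss--Seidel relaxation in an arbitrary order, without delays.

Three questions remain open. The first is whether $\kappa(r)$ can be lowered to $(2/\pi)\ln r+O(1)$, with constants useful for small networks. The second is whether the factor $\vartheta=2$ can be removed. The third is the correct dependence on unequal dissipation rates.

\appendices
\section{}

\subsection{Proof of Lemma~\ref{lem:nu}}

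\begin{proof}
We have $14<\kappa(1)<15$. On $[1,\infty)$, the derivative
\[
\kappa'(r)=\frac2{\pi r}\Big(1+\frac9{4\sqrt{\ln(512r)}}\Big)
\]
is decreasing and at most $1.22/r$. The weights $\kappa(k)-\kappa(k-1)$ are therefore positive, decreasing, at most $15/k$, and asymptotic to $2/(\pi k)$. This gives statements (ii) and (iii). It also shows that $\|\cdot\|_\kappa$ is a positive combination of Ky Fan norms. Thus $N_\vartheta$ is the infimal convolution of two transposition-invariant norms, and is itself such a norm.

Statement (i) follows from the choices $G_1=0$ and $G_2=0$, together with the classical identity $\inf_\eta\|[\eta]|G|[\eta]^{-1}\|_2=\rho(|G|)$~\cite{SW}.

Statement (iv) is the analogue of a result of~\cite{SO} for the spectral norm. Extend $N_\vartheta$ to complex matrices by allowing complex splittings. Taking real parts shows that its values on real matrices do not change. The extension is invariant under conjugation by diagonal unitary matrices. For $\omega,\omega'\in\real^n$, the norm of the entire function $\zeta\mapsto e^{[\omega+\zeta\omega']}Ge^{-[\omega+\zeta\omega']}$ thus depends only on $\operatorname{Re}\zeta$. By the three-lines theorem, it is log-convex, hence convex, in $\operatorname{Re}\zeta$.
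\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:neuron}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Regarding statement (i), homogeneity follows from $E_V(|t|s,tz)=|t|E_V(s,z)$. For $0<t<1$, we have $E_V(s,y+z)\le E_V(ts,y)+E_V((1-t)s,z)$. Hence $\sn{y+z}_V^2\le\sn{y}_V^2/t+\sn{z}_V^2/(1-t)$, and the infimum over $t$ gives the triangle inequality. The stated bound follows from the choice $v=(1-s/\|z\|_\infty)_+z$.

Statement (ii) follows from $E_V(\gamma s,Fz)\le\gamma E_V(s,z)$.

Regarding statement (iii), the numbers $1-q_k$ have a common sign. By cyclicity,
\[
\sum_k|1-q_k||z_{k-1}|=\Big|\sum_k\big(|z_k|-q_k|z_{k-1}|\big)\Big|\le V_q(z).
\]
The triangle inequality then gives $V_\one\le2V_q$.

Regarding statement (iv), $\|z-v\|_\infty\le s$ implies $V_q(v)\ge\frac12V_\one(v)\ge|v_m-v_{-1}|\ge(|z_m|-2s)_+$. Integrating over $s$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:neuron}]
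We define a linear map $v=Fy$ on all signals $y$, including those with $y_{-1}\ne0$. Set $v_{-1}=v_0=0$ if $q_0=0$, and $v_{-1}=v_0=-y_{-1}/a$ if $q_0=1$. For $k=1,\dots,m$, set $v_k=p_kv_{k-1}+\theta_ky_{k-1}$. Since $|\theta_k|\le\gamma(1-p_k)$, induction gives $\|v\|_\infty\le\gamma\|y\|_\infty$.

Let $x=y+av$. Then $x_0=y_0-q_0y_{-1}$ and, for $k=1,\dots,m$,
\[
v_k-q_kv_{k-1}=\theta_kx_{k-1},\qquad x_k=p_kx_{k-1}+(y_k-q_ky_{k-1}).
\]
Taking absolute values in the second identity and summing gives
\[
|x_m|+\sum_{k=1}^m(1-p_k)|x_{k-1}|\le\sum_{k=0}^m|y_k-q_ky_{k-1}|.
\]
Consider the terms of $V_q(v)$. The term with index $k\ge1$ is at most $\gamma(1-p_k)|x_{k-1}|$. The term $k=0$ vanishes. The term $k=-1$ vanishes if $q_0=0$, and otherwise equals
\[
|y_m-y_{-1}-x_m|/|a|\le\gamma\big(|x_m|+|y_{-1}-y_m|\big).
\]
Hence $V_q(Fy)\le\gamma V_q(y)$, and Lemma~\ref{lem:basic}(ii) gives $\sn{Fy}_q\le\gamma\sn{y}_q$.

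Now let $y,z$ be as in the statement, and put $\bar z=z-Fy$. Then $\bar z_{-1}=0$, $\bar z_0=z_0$, and $\bar z_k=p_k\bar z_{k-1}$ for $k\ge1$. Thus $\|\bar z\|_\infty=|z_0|$ and
\[
V_q(\bar z)\le|z_0|+|a|\gamma\big(|z_0|-|\bar z_m|\big)+q_{-1}|\bar z_m|\le(1+|a|\gamma)|z_0|.
\]
Lemma~\ref{lem:basic}(i) completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:area}}

We shrink the curve $(f,g)$ by repeated averaging and reparametrization, and we bound the area lost at each stage. Estimating an integral by successive coarsening goes back to Young~\cite{Yo}. The bound for one stage is a truncated form of the Douglas integral~\cite{Do}.

\begin{proof}
Factor $H=U_2^\top U_1$, where $U_1,U_2\in\real^{r\times n}$ have spectral norm at most $1$. Let $x=(f,g)$, $Q=\operatorname{diag}(U_1,U_2)$, and $\mcA(x)=\oint(U_2g)^\top U_1\dot f\,dt$. Let $\omega_i$ be the Euclidean norm of the $i$-th column of $Q$, so that $\sum_i\omega_i^2\le2r$. Fix $\zeta>1$ and put $M=16\zeta^2$. For $b>0$, define
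\[
W(b)=2\sum_{i=1}^{2n}\int_{\omega_ib/\sqrt{2r}}^{\omega_iMb}e(s/2,x_i)\,ds.
\]
By Fubini's theorem, $\int_0^\infty W(b)\,db/b\le2\mcE(x)\ln(M\sqrt{2r})$. Averaging over $t_0\in[0,1]$, we find $t_0$ with
\begin{equation}\label{eq:Wbar}
\sum_{j\in\mathbb Z}W(\zeta^{j+t_0})\le\overline W:=2\mcE(x)\frac{\ln(M\sqrt{2r})}{\ln\zeta}.
\end{equation}

\emph{Step 1: a pointwise bound.}
We claim that every $v\in\real^{2n}$ with $\|Qv\|_2\le Mb$ satisfies
\begin{equation}\label{eq:window}
(\|Qv\|_2-b)_+^2\le2\sum_i\int_{\omega_ib/\sqrt{2r}}^{\omega_iMb}(|v_i|-s)_+\,ds.
\end{equation}
Assume $w:=\|Qv\|_2-b>0$. Put $\xi=wQ^\top Qv/\|Qv\|_2$ and $s_i=\omega_ib/\sqrt{2r}$. Then $\|\xi\|_2\le w$, $|\xi_i|\le\omega_iw$, and $\sum_is_i^2\le b^2$. In particular, $s_i+|\xi_i|\le\omega_iMb$. The right side of~\eqref{eq:window} is therefore at least
\[
2\sum_i\int_{s_i}^{s_i+|\xi_i|}(|v_i|-s)\,ds=\sum_i\big(2|\xi_i|(|v_i|-s_i)-\xi_i^2\big)\ge2w\|Qv\|_2-2wb-w^2=w^2.
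\]

\emph{Step 2: increments.}
Call a Lipschitz periodic curve $y$ in $\real^{2n}$ \emph{dominated} if $e(s,y_i)\le e(s,x_i)$ for all $s$ and $i$. Averaging over time shifts preserves this property, and so does bi-Lipschitz reparametrization.

Let $y$ be dominated, with period $L$ and $\|Q\dot y\|_2\le1$ almost everywhere. Fix $b>0$, and put $\ell=Mb$, $\Lambda=bL$, and
\[
D(\tau)=\oint\|Q(y(t+\tau)-y(t))\|_2^2\,dt.
\]
Clearly $D(\tau)\le L\tau^2$. If $\|y_i-v\|_\infty\le s/2$, then $(|y_i(t+\tau)-y_i(t)|-s)_+\le\int_t^{t+\tau}|\dot v|$. Hence
\[
\oint(|y_i(t+\tau)-y_i(t)|-s)_+\,dt\le\tau\,e(s/2,x_i).
\]
For $\tau\le\ell$, inequality~\eqref{eq:window} applies to every increment $y(t+\tau)-y(t)$. Minkowski's inequality then gives $\sqrt{D(\tau)}\le b\sqrt L+\sqrt{\tau W(b)}$. Therefore,
\begin{equation}\label{eq:D}
\frac{D(bt)}b\le\min\Big\{\Lambda t^2,\big(\sqrt\Lambda+\sqrt{tW(b)}\big)^2\Big\},\qquad0<t\le M.
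\end{equation}

\emph{Step 3: one averaging stage.}
Let $\bar y(t)=\ell^{-1}\int_0^\ell y(t+\tau)\,d\tau$. Write $Qy(t)=\sum_\xi\hat y_\xi e^{\imag\xi t}$, where $\xi\in(2\pi/L)\mathbb Z$. Averaging multiplies $\hat y_\xi$ by $K_\xi=\ell^{-1}\int_0^\ell e^{\imag\xi\tau}d\tau$. By Parseval's identity,
\[
|\mcA(y)-\mcA(\bar y)|\le\frac L2\sum_\xi|\xi|(1-|K_\xi|^2)\|\hat y_\xi\|_2^2,\qquad D(\tau)=L\sum_\xi|1-e^{\imag\xi\tau}|^2\|\hat y_\xi\|_2^2.
\]
We also have
\begin{gather*}
\pi|\xi|=\int_0^\infty\frac{|1-e^{\imag\xi\tau}|^2}{\tau^2}\,d\tau\le\int_0^\ell\frac{|1-e^{\imag\xi\tau}|^2}{\tau^2}\,d\tau+\frac4\ell,\\
1-|K_\xi|^2=\frac1{\ell^2}\int_0^\ell(\ell-\tau)|1-e^{\imag\xi\tau}|^2\,d\tau\in[0,1].
\end{gather*}
Combining these relations and substituting $\tau=bt$ gives
\begin{equation}\label{eq:stage}
2\pi|\mcA(y)-\mcA(\bar y)|\le\int_0^M\Big(\frac1{t^2}+\frac{4(M-t)}{M^3}\Big)\frac{D(bt)}b\,dt.
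\end{equation}
By Cauchy--Schwarz, the length of $Q\bar y$ over one period is at most $\sqrt{LD(\ell)}/\ell$. From~\eqref{eq:D} and $\frac14\sqrt{\Lambda W}\le\frac7{16}\Lambda+\frac1{28}W$, we get
\begin{equation}\label{eq:length}
\zeta b\cdot\operatorname{length}(Q\bar y)\le\frac\Lambda{16\zeta}+\frac14\sqrt{\Lambda W(b)}<\frac\Lambda2+\frac{W(b)}{28}.
\end{equation}

\emph{Step 4: iteration.}
Any Lipschitz periodic curve $y$ can be reparametrized to have $\|Q\dot y\|_2\le1$ and any prescribed period greater than $\operatorname{length}(Qy)$. Indeed, use the new time $\int_0^t(\|Q\dot y\|_2+\delta)$ with a suitable $\delta>0$. This change is bi-Lipschitz and preserves $\mcA$.

Fix $L_0>\operatorname{length}(Qx)$ and an integer $J$. For $j\ge0$, put
\[
b_j=\zeta^{j-J+t_0},\qquad\Lambda_0=b_0L_0,\qquad\Lambda_{j+1}=\frac{\Lambda_j}2+\frac{W(b_j)}{28},\qquad L_j=\frac{\Lambda_j}{b_j}.
\]
Let $y^{(0)}$ be $x$, reparametrized with period $L_0$. Obtain $y^{(j+1)}$ by averaging $y^{(j)}$ as in Step 3 with $b=b_j$, and then reparametrizing with period $L_{j+1}$. Inequality~\eqref{eq:length} makes this possible, and every $y^{(j)}$ is dominated.

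By~\eqref{eq:Wbar}, $\sum_j\Lambda_j\le\overline\Lambda:=2\Lambda_0+\overline W/14$. In particular $L_j\to0$, so $|\mcA(y^{(j)})|\le L_j^2\to0$. We sum~\eqref{eq:stage} over $j$, using~\eqref{eq:D} and Cauchy--Schwarz, to obtain
\[
2\pi|\mcA(x)|\le\int_0^M\Big(\frac1{t^2}+\frac{4(M-t)}{M^3}\Big)\min\Big\{\overline\Lambda t^2,\Big(\sqrt{\overline\Lambda}+\sqrt{t\overline W}\Big)^2\Big\}\,dt.
\]
Let $J\to\infty$, so that $\overline\Lambda\to\overline W/14$. For the term $1/t^2$, use the first entry of the minimum on $[0,14]$ and the second on $[14,M]$. For the other term, use the second entry throughout. Since $M=16\zeta^2>16$,
\[
2\pi|\mcA(x)|\le\overline W\Big(1+\ln\frac M{14}+\frac27+\frac1{196}+\frac23+\frac{32}{15\sqrt{14M}}+\frac1{7M}\Big)\le\overline W\Big(2\ln\zeta+\frac94\Big).
\]

\emph{Step 5: choice of $\zeta$.}
With $\upsilon=2\ln\zeta$, the last bound reads
\[
|\mcA(x)|\le\frac{\mcE(f)+\mcE(g)}\pi\big(\ln(512r)+2\upsilon\big)\Big(1+\frac9{4\upsilon}\Big).
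\]
Choose $\upsilon=\sqrt{9\ln(512r)/8}$. Then replace $(f,g)$ by $(tf,g/t)$ and take the infimum over $t>0$. This gives
\[
|\mcA(x)|\le\frac2\pi\Big(\sqrt{\ln(512r)}+\frac3{\sqrt2}\Big)^2\sqrt{\mcE(f)\mcE(g)}.
\]
The difference between $\kappa(r)$ and this coefficient increases with $r$ and exceeds $3/4$ at $r=1$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mix}}

\begin{proof}
Let $\vartheta=1$ if $q=\one$ and $\vartheta=2$ otherwise, and write $G=G_1+G_2$. The triangle inequality in each component gives $\sn{G_1z}_q\le\||G_1|\|_2\sn{z}_q$.

Let $\sigma_r=\sigma_r(G_2)$ and $\sigma_{n+1}=0$. The singular value decomposition gives $G_2=\sum_r(\sigma_r-\sigma_{r+1})H_r$, where $H_r$ has rank $r$ and $\|H_r\|_2=1$. Moreover, $\sum_r(\sigma_r-\sigma_{r+1})\kappa(r)=\|G_2\|_\kappa$. It therefore suffices to prove, for $H=H_r$,
\begin{equation}\label{eq:goal}
\sn{Hz}_q\le\vartheta\kappa(r)\sn{z}_q.
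\end{equation}

\emph{Step 1: duality.}
For scalar signals, define
\[
\langle y,\psi\rangle=\sum_k\psi_k(y_k-q_ky_{k-1})=\sum_ky_{k-1}(\psi_{k-1}-q_k\psi_k),\qquad V'(\psi)=\sum_k|\psi_{k-1}-q_k\psi_k|.
\]
The minimax theorem gives
\[
E_{V_q}(s,y)=\min_{\|v\|_\infty\le s}\ \max_{\|\psi\|_\infty\le1}\langle y-v,\psi\rangle=\max_{\|\psi\|_\infty\le1}\ \langle y,\psi\rangle-sV'(\psi).
\]
The cube $\|\psi\|_\infty\le1$ is a finite union of polytopes on which $V'$ is linear. A maximizer $\psi^{(s)}$ can thus be chosen from a fixed finite set, piecewise constant in $s$, and zero for $s\ge\|y\|_\infty$.

Put $\psi=\int_0^\infty\psi^{(s)}ds$. The signal $\int_s^\infty\psi^{(t)}dt$ is within $s$ of $\psi$ in $\|\cdot\|_\infty$. Hence $E_{V'}(s,\psi)\le\int_s^\infty V'(\psi^{(t)})\,dt$, and so $\sn{\psi}_{V'}^2\le2\int_0^\infty sV'(\psi^{(s)})\,ds$. Integrating the minimax identity yields
\begin{equation}\label{eq:dual}
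\sn{y}_q^2\le2\langle y,\psi\rangle-\sn{\psi}_{V'}^2.
\end{equation}
By summing over components, every vector signal $y$ also admits a vector signal $\psi$ satisfying~\eqref{eq:dual}.

\emph{Step 2: the bilinear estimate.}
For vector signals $z$ and $\psi$,
\begin{equation}\label{eq:split}
\langle Hz,\psi\rangle=\sum_k\psi_k^\top H(z_k-z_{k-1})+\sum_k(1-q_k)\psi_k^\top Hz_{k-1}.
\end{equation}
Construct periodic piecewise linear curves $f$ and $g$ as follows. For each $k$ in turn, first move $g$ from $\psi_{k-1}$ to $\psi_k$ while $f=z_{k-1}$. Then move $f$ from $z_{k-1}$ to $z_k$ while $g=\psi_k$. The first sum in~\eqref{eq:split} equals $\oint g^\top H\dot f\,dt$. Interpolating the minimizers in~\eqref{eq:interp} in the same way shows that $\mcE(f)\le\sn{z}_\one^2$ and $\mcE(g)\le\sn{\psi}_\one^2$.

The proof of Lemma~\ref{lem:basic}(iii) also gives $\sum_k|1-q_k||v_k|\le V'(v)$ for scalar signals $v$. Hence $V_\one\le\vartheta V_q$ and $V_\one\le\vartheta V'$. By Lemma~\ref{lem:area}, the first sum in~\eqref{eq:split} is at most $\vartheta(\kappa(r)-\frac12)\sn{z}_q\sn{\psi}_{V'}$.

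The second sum vanishes if $q=\one$. In general, Lemma~\ref{lem:basic}(iii) gives $\sum_k|1-q_k|(|z_{k-1}^i|-s)_+\le E_{V_q}(s,z^i)$. Integrating over $s$ and summing over $i$ yields $\sum_k|1-q_k|\|z_{k-1}\|_2^2\le\sn{z}_q^2$. Likewise, $\sum_k|1-q_k|\|\psi_k\|_2^2\le\sn{\psi}_{V'}^2$. By Cauchy--Schwarz, the second sum is at most $\sn{z}_q\sn{\psi}_{V'}$.

In both cases, $\langle Hz,\psi\rangle\le\vartheta\kappa(r)\sn{z}_q\sn{\psi}_{V'}$. Applying~\eqref{eq:dual} to $y=Hz$, we conclude that
\[
\sn{Hz}_q^2\le2\vartheta\kappa(r)\sn{z}_q\sn{\psi}_{V'}-\sn{\psi}_{V'}^2\le\vartheta^2\kappa(r)^2\sn{z}_q^2,
\]
which is~\eqref{eq:goal}.
\end{proof}

\end{document}
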